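# A SHORT PROOF OF THE OPTIMALITY OF EFFICIENCY-ORDERED OFF-LINE SENSOR SELECTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Bai, Gupta and Huang on off-line randomized sensor selection for the sequential probability ratio test (SPRT). For symmetric hypotheses and under Wald's approximations, the theorem says that the expected measurement cost is minimized by exhausting the usage budgets of the sensors in decreasing order of efficiency. We write the excess cost of any feasible competitor as a sum of nonnegative terms, using the classical sign argument of Neyman and Pearson. The proof needs no optimization theory and shows that one of the three conditions of the theorem can be dropped. It also covers asymmetric hypotheses, under the same approximations, when both hypotheses rank the sensors in a common order.

***Index Terms***— Sequential analysis, SPRT, sensor selection, linear fractional programming, Neyman–Pearson argument.

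## 1. INTRODUCTION

A fusion center that tests a hypothesis sequentially must decide how often to query each of its sensors. Sensors differ in information, price and battery life, so this decision is a constrained optimization problem.

The underlying test is Wald's SPRT [1]. Srivastava *et al.* [2] studied sequential tests in which the sensor is drawn at random at each step. Bai, Gupta and Huang [3] treated the binary problem with measurement costs and usage constraints. For symmetric hypotheses and under Wald's approximations, they obtained a linear fractional program (LFP) and proved that a greedy rule solves it. Their proof has four lemmas: existence of an optimal vertex, a perturbation argument, invariance among sensors of equal efficiency, and a comparison of the remaining candidates. The later article [4] continues this work and identifies a class of problems solvable in linear time. Li *et al.* [5] considered on-line selection with usage constraints, and Vershinin *et al.* [6] considered active testing with unequal costs.

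We prove the main theorem of [3] in full from one algebraic identity. Both ingredients are classical. The rescaling that we use is that of Charnes and Cooper [7]. The sign argument is the one behind the Neyman–Pearson lemma [8], and it also certifies Dantzig's rule for the continuous knapsack problem [9]; see [10] for the common structure of such allocation problems. Our contribution is to observe that this argument replaces all four lemmas, and no cited result is used in our proofs. The proofs in [4] were not available to us, so our step-by-step comparison is with [3] and with the standard route through linear programming.

## 2. MATHEMATICAL FORMULATION

We use the model of [3]. Two simple hypotheses $H_0,H_1$ are tested with $J$ sensors, and $H_1$ has prior probability $\pi_1$. Under $H_h$, sensor $i$ produces samples with density $f_h^i$, and all samples are conditionally independent. At each step sensor $i$ is drawn independently with probability $p_i$, where $\boldsymbol p$ lies in the probability simplex $\mathcal P_J$.

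A sample from sensor $i$ costs $c_i>0$, and the expected number of samples from that sensor may not exceed $n_i>0$. The targets for the false alarm and detection probabilities are $\alpha_0$ and $\beta_0$, with $0<\alpha_0<\beta_0<1$. The Kullback–Leibler divergences $u_{0,i}=D(f_0^i\|f_1^i)$ and $u_{1,i}=D(f_1^i\|f_0^i)$ are assumed positive and finite.

## 3. THE SELECTION PROBLEM UNDER WALD'S APPROXIMATIONS

With the thresholds $a=\log\frac{1-\beta_0}{1-\alpha_0}$ and $b=\log\frac{\beta_0}{\alpha_0}$, the approximate average sample number in [3] is

$$
T(\boldsymbol p)=\frac{B_0}{\boldsymbol u_0^T\boldsymbol p}+\frac{B_1}{\boldsymbol u_1^T\boldsymbol p}, \tag{1}
$$

where $B_0=-(1-\pi_1)[(1-\alpha_0)a+\alpha_0b]$ and $B_1=\pi_1[(1-\beta_0)a+\beta_0b]$. These constants are nonnegative and not both zero. We call $T(\boldsymbol p)\boldsymbol p$ the *usage vector* of $\boldsymbol p$, since its entries approximate the expected numbers of samples from the sensors. The selection problem is

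$$
\min_{\boldsymbol p\in\mathcal P_J}\ T(\boldsymbol p)\,\boldsymbol c^T\boldsymbol p
\quad\text{subject to}\quad T(\boldsymbol p)\,p_i\le n_i,\quad i=1,\dots,J. \tag{2}
$$

As in [3], all results below are exact statements about this program.

## 4. THE CASE OF SYMMETRIC HYPOTHESES

The hypotheses are *symmetric* if $\boldsymbol u_0=\boldsymbol u_1$. Call this common vector $\boldsymbol d$, and put $A=B_0+B_1>0$. The usage vector of $\boldsymbol p$ is then $A\boldsymbol p/\boldsymbol d^T\boldsymbol p$. After its objective is divided by $A$, problem (2) is the LFP of [3]:

$$
\min_{\boldsymbol p\in\mathcal C}\ f(\boldsymbol p)=\frac{\boldsymbol c^T\boldsymbol p}{\boldsymbol d^T\boldsymbol p},
\qquad
\mathcal C=\Big\{\boldsymbol p\in\mathcal P_J:\ \frac{Ap_i}{\boldsymbol d^T\boldsymbol p}\le n_i\ \text{ for all } i\Big\}. \tag{3}
$$

### 4.1. Sufficient Conditions for Optimality

The *efficiency* of sensor $i$ is $e_i=d_i/c_i$. Number the sensors so that

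$$
e_1\ge e_2\ge\dots\ge e_J>0, \tag{4}
$$

with ties broken arbitrarily.

**Lemma 1.** *Assume (4). Let $1\le j\le J$, and let $\boldsymbol x,\boldsymbol y\in\mathbb R^J$ satisfy $y_i\le x_i$ for $i<j$ and $y_i\ge x_i$ for $i>j$. Then $e_j\,\boldsymbol c^T(\boldsymbol y-\boldsymbol x)\ge\boldsymbol d^T(\boldsymbol y-\boldsymbol x)$.*

*Proof.* Since $d_i=c_ie_i$,

$$
e_j\,\boldsymbol c^T(\boldsymbol y-\boldsymbol x)-\boldsymbol d^T(\boldsymbol y-\boldsymbol x)=\sum_{i=1}^J c_i\,(e_j-e_i)(y_i-x_i). \tag{5}
$$

The two factors in parentheses are both nonpositive for $i<j$ and both nonnegative for $i>j$. The term with $i=j$ is zero. □

The main result follows at once.

**Theorem 1.** *Consider the LFP (3) with $A,c_i,d_i,n_i>0$ and the ordering (4). Suppose that, for some $1\le j\le J$, a vector $\boldsymbol p$ satisfies the following conditions.*

1. *$Ap_i/\boldsymbol d^T\boldsymbol p=n_i$ for $i<j$, and $p_i=0$ for $i>j$.*
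2. *$\boldsymbol p\in\mathcal C$.*

*Then $\boldsymbol p$ minimizes $f$ over $\mathcal C$.*

*Proof.* Let $\boldsymbol q\in\mathcal C$, and put $\boldsymbol x=A\boldsymbol p/\boldsymbol d^T\boldsymbol p$ and $\boldsymbol y=A\boldsymbol q/\boldsymbol d^T\boldsymbol q$. Then $y_i\le n_i=x_i$ for $i<j$, and $y_i\ge0=x_i$ for $i>j$. By Lemma 1,

$$
e_jA\,[f(\boldsymbol q)-f(\boldsymbol p)]=e_j\,\boldsymbol c^T(\boldsymbol y-\boldsymbol x)\ \ge\ \boldsymbol d^T(\boldsymbol y-\boldsymbol x)=A-A=0. \qquad\square
$$

Theorem 1 of [3] draws the same conclusion from these two conditions and a third, namely that no feasible vector satisfies the first condition with a smaller index. It is therefore contained in the statement above.

In words, every strategy buys the same amount $A$ of information. A competitor of $\boldsymbol p$ can only buy less from the sensors before $j$ and more from those after $j$, and this cannot lower the cost.

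The proof compares $\boldsymbol p$ directly with an arbitrary feasible point. Unlike the proof in [3], it does not need the existence of a minimizer, vertices, perturbations, a separate treatment of ties, or a comparison of different indices $j$. The standard alternative is to show that (3) is equivalent to a linear program [7] and then to justify Dantzig's rule [9] by exchanges or duality. Here the rescaling is used in one direction only, and (5) is the entire justification.

### 4.2. An Explicit Solution to the LFP

The vector computed by the algorithm of [3] can be described in one formula. Put $S_k=\sum_{i\le k}d_in_i$, with $S_0=0$.

**Corollary 1.** *For the LFP (3) with the ordering (4), $\mathcal C\neq\emptyset$ if and only if $S_J\ge A$. In that case, let $j$ be the least index with $S_j\ge A$, and set*

$$
\boldsymbol x=\Big[n_1,\dots,n_{j-1},\ \frac{A-S_{j-1}}{d_j},\ 0,\dots,0\Big]^T. \tag{6}
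$$

*Then $\boldsymbol p=\boldsymbol x/\sum_i x_i$ is optimal, and $Af(\boldsymbol p)=\boldsymbol c^T\boldsymbol x$.*

*Proof.* The usage vector $\boldsymbol y$ of a feasible point satisfies $A=\boldsymbol d^T\boldsymbol y\le S_J$. Conversely, if $S_J\ge A$, the choice of $j$ gives $0<x_j\le n_j$, and (6) gives $\boldsymbol d^T\boldsymbol x=A$. Hence $\boldsymbol p\in\mathcal P_J$ and $A\boldsymbol p/\boldsymbol d^T\boldsymbol p=\boldsymbol x$. Both conditions of Theorem 1 therefore hold, and $Af(\boldsymbol p)=\boldsymbol c^T\boldsymbol x$. □

Once the sensors are sorted, (6) takes $\mathcal O(J)$ operations, as in [3].

## 5. THE CASE OF COMMONLY ORDERED SENSORS

Symmetry can be replaced by a common ranking of the sensors. As far as we recall, the special class in [4] is of this kind, so we claim no novelty for the next statement. It is included because the same lemma proves it.

**Theorem 2.** *Suppose that $u_{h,i}/c_i$ is nonincreasing in $i$ for both $h=0$ and $h=1$. Let $\boldsymbol p$ be feasible for (2), and suppose that for some $1\le j\le J$ we have $T(\boldsymbol p)p_i=n_i$ for $i<j$ and $p_i=0$ for $i>j$. Then $\boldsymbol p$ solves (2).*

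*Proof.* Let $\boldsymbol q$ be feasible, and put $\boldsymbol x=T(\boldsymbol p)\boldsymbol p$ and $\boldsymbol y=T(\boldsymbol q)\boldsymbol q$. The two costs are $\boldsymbol c^T\boldsymbol x$ and $\boldsymbol c^T\boldsymbol y$. Formula (1) defines $T$ on all nonzero nonnegative vectors and is homogeneous of degree $-1$, so $T(\boldsymbol x)=T(\boldsymbol y)=1$.

As before, $y_i\le x_i$ for $i<j$ and $y_i\ge x_i$ for $i>j$. If $\boldsymbol c^T\boldsymbol y<\boldsymbol c^T\boldsymbol x$, then Lemma 1 with $\boldsymbol d=\boldsymbol u_h$ gives $\boldsymbol u_h^T\boldsymbol y<\boldsymbol u_h^T\boldsymbol x$ for both $h$. By (1), $T(\boldsymbol y)>T(\boldsymbol x)$, a contradiction. □

## 6. NUMERICAL RESULTS

We illustrate (5) on the Gaussian example of [3]. It has eight sensors with signal-to-noise ratios (SNR) of $3.5,3,\dots,0$ dB. In linear scale, $d_i=\mathrm{SNR}_i/2$ and $c_i=1+\sqrt{\mathrm{SNR}_i}$. The budgets are $6,8,5,4,8,4,8,6$, and $\pi_1=0.2$, $\alpha_0=10^{-9}$, $\beta_0=1-10^{-10}$.

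Here $A\approx22.565$ and $S_4\approx22.313$, so $j=5$. The optimal usage vector (6) has cost $55.76$. Equally likely selection has usage $y_i\approx3.642$ for every $i$ and cost $65.09$. Both costs agree with the analytical values in [3]. Table 1 lists the terms of (5) divided by $e_5$. Up to rounding, they sum to the difference $9.33$.

**Table 1**. Excess cost of equally likely selection, by sensor

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $x_i$ | 6 | 8 | 5 | 4 | 0.358 | 0 | 0 | 0 |
| $c_i(1-e_i/e_5)(y_i-x_i)$ | 2.292 | 2.958 | 0.572 | 0.070 | 0 | 0.625 | 1.169 | 1.641 |

## 7. CONCLUDING REMARKS

For symmetric hypotheses and under Wald's approximations, the optimality theorem of [3] reduces to reading the signs in (5), and its third condition is unnecessary. The same identity handles asymmetric hypotheses that share an efficiency ordering. We make no claim about general conflicting orderings, or about the exact cost of the SPRT when the overshoot of the thresholds is taken into account.
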